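\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,bm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\K}{\mathbf{K}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\Lap}{\mathbf{L}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Gr}{\mathbf{G}}
\newcommand{\Ta}{T_{\mathrm{avg}}}
\newcommand{\Td}{T_{\mathrm{diff}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The averaging time of asynchronous sum-weight gossip on arbitrary graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the number of messages after which every node of an asynchronous sum-weight (push-sum) protocol holds an accurate estimate. We determine this number on every connected graph, up to one logarithmic factor, from the long-run size of the weights and the Dirichlet eigenvalues of the graph. For $N$ nodes, maximum degree $\Delta$ and spectral gap $\gamma$, we prove that $O(\Delta\log N+\gamma^{-1}\log^2N)$ messages per node suffice, even though the weights can be exponentially small. We also show that waiting for both diffusion and mixing is not enough: the number of messages per node can be as large as the \emph{product} of the diffusion time per node and the relaxation time $1/\gamma$, and is never of larger order.
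\end{abstract}

\section{Introduction}

Many decentralized learning and estimation algorithms call a gossip averaging routine, and have to decide how long to run it. When the two ends of a link average their values together, a spectral gap gives the answer~\cite{boyd}. Sum-weight protocols~\cite{kempe,benezit} do without the reply that such an exchange requires. In return, each estimate is a ratio with a random denominator.

We consider the basic protocol of this kind, on a connected undirected graph with $N$ nodes. At each step, a uniformly chosen node sends half of its sum and half of its weight to a uniformly chosen neighbor. Picard, Fellus and Garnier~\cite{picard} looked for a non asymptotic termination time for it. They bounded the error by an ergodicity coefficient divided by the smallest entry of the product of the communication matrices, and singled out this denominator as the difficulty. They then studied the \emph{diffusion time} $\Td$, at which it becomes positive.

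A positive denominator can still be extremely small. On a star, a leaf halves its weight about $N$ times between two receptions. An error that is negligible for the network as a whole can then be all that a given node holds. We therefore address the \emph{averaging time} $\Ta$ itself, the number of messages after which all the estimates are accurate with high probability. Let $\gamma$ be the spectral gap of the random walk and $\Delta$ the maximum degree.

Our first result holds from both sides on every graph. We attach to each node $v$ a \emph{depth} $\ell_v$, such that its long-run weight rarely falls below $e^{-\ell_v}$, and to each set $S$ its Dirichlet eigenvalue $\lambda(S)$. Then
\begin{align}\label{eq:theta}
cN\Theta\le \Ta\le CN\Theta\log N,
\qquad\text{where}\quad
\Theta=\max_{S\neq\emptyset}\ \frac{\min_{v\in S}\ell_v}{\gamma+\lambda(S)} .
\end{align}
Small weights thus delay convergence only when they occur throughout a set that is slow to leave. Our second result involves the graph alone:
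\begin{align*}
\Ta\le CN\left(\Delta\log N+\gamma^{-1}\log^2N\right).
\end{align*}
It is sharp up to a factor $\log N$ on every tree and whenever $\Delta\le1/\gamma$. The same method shows that the worst case over all graphs is of order $N^4\log N$. Our third result is that $\Td\le\Ta\le C\Td/\gamma$, and that the upper bound is attained. In particular, there are graphs on which diffusion and mixing are both over after $O(N^{4/3}\log N)$ messages, while averaging takes order $N^{5/3}$.

The paper is organized as follows. Section~\ref{sec:related} reviews earlier work and sets the notation. Section~\ref{sec:generic} proves~\eqref{eq:theta}. Section~\ref{sec:degree} proves the bound in terms of $\Delta$, and Section~\ref{sec:product} compares averaging with diffusion. Section~\ref{sec:examples} applies these results to several families of graphs.

\section{Related work}\label{sec:related}

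Kempe, Dobra and Gehrke~\cite{kempe} proved that a logarithmic number of synchronous rounds suffices on the complete graph. B\'en\'ezit \emph{et al.}~\cite{benezit} proved almost sure convergence on general graphs. The asymptotic rate is a gap between Lyapunov exponents~\cite{gg}, for which computable bounds are given in~\cite{iutzeler,gerencser,gk23,gk26}. These rates concern a fixed graph as time goes to infinity, a regime in which the denominator has no effect. The finite time bounds of~\cite{nedic,rezaienia} cover time-varying directed networks, but are exponential in $N$. The numerator, in contrast, is well understood through the dual smoothing process~\cite{liggett,banerjee,elboim,berenbrink}. We know of no earlier two-sided estimate of $\Ta$ on general graphs.

The two propositions of this section are standard. We include their proofs in the form that we need.

\subsection{The protocol and its error}

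Let $\GG=(V,E)$ be a connected simple graph with $N$ nodes and degrees $d_j$, and fix a node $o$ of maximum degree $\Delta$. The letters $c,C$ denote positive absolute constants. We assume that $N$ exceeds an absolute constant, and we omit integer roundings of times. Inequalities between vectors are entrywise, $e_j$ is a coordinate vector, and $\osc h=\max_jh_j-\min_jh_j$. In a sum $\sum_{jk\in E}$, each edge is counted once.

A message from $j$ to $k$ corresponds to the row stochastic matrix $\K=\mathbf I+\frac12e_j(e_k-e_j)^\top$. The matrices $\K(1),\K(2),\dots$ are independent, and each ordered pair of neighbors $(j,k)$ has probability $1/(Nd_j)$. Let $\P(t)=\K(1)\cdots\K(t)$. Given values $x_j$ and initial weights $w_j>0$, the estimate of $\bar x=\sum_jw_jx_j/\sum_jw_j$ at node $v$ is
\begin{align*}
\frac{s_v(t)}{\omega_v(t)}=\frac{\sum_jw_jx_j\P_{jv}(t)}{\sum_jw_j\P_{jv}(t)} .
\end{align*}
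For a stochastic matrix $\A$ with positive diagonal, we use the following variant of the error bound of~\cite{picard}:
\begin{align*}
B(\A)=\max_v\frac{\max_j\A_{jv}-\min_j\A_{jv}}{\min_j\A_{jv}}\in[0,\infty].
\end{align*}
The averaging time and the diffusion time (from all sources) are
\begin{align*}
\Ta&=\min\{t:\Pr[B(\P(t))>1/N]\le1/N\},\\
\Td&=\min\{t:\Pr[B(\P(t))=\infty]\le1/N\}.
\end{align*}

\begin{proposition}\label{pr:B}
Every estimate is within $B(\P(t))\sum_jw_j|x_j|/\sum_jw_j$ of $\bar x$. Conversely, if with unit weights all estimates are within $\epsilon<1$ of $\bar x=1$ for each input $x=Ne_j$, then $B(\P(t))\le2\epsilon/(1-\epsilon)$. Moreover, $B(\A\A')\le\min(B(\A),B(\A'))$, and $B(\A\A')\le B(\A)B(\A')$ when both factors are finite.
\begin{IEEEproof}
The ratio of $\P_{jv}$ to the weighted mean of column $v$ lies between $1/(1+B)$ and $1+B$, which gives the first claim. For unit weights and $x=Ne_j$ this ratio is the estimate itself, which gives the second.

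The columns of $\A\A'$ are nonnegative combinations of those of $\A$, so $B(\A\A')\le B(\A)$. Next, $\sum_v\min_j\A_{jv}\ge1/(1+B(\A))$, hence $\osc(\A h)\le\min(1,B(\A))\osc h$, while $\min\A h\ge\min h$. We apply this to the columns of $\A'$.
\end{IEEEproof}
\end{proposition}

So $B$ measures the worst relative error over nonnegative inputs. Cutting time into independent blocks gives, for all integers $n\ge1$,
\begin{align}\label{eq:blocks}
\Pr[B(\P(n\Ta))>1/N]\le N^{-n},\qquad \Pr[B(\P(n\Td))=\infty]\le N^{-n},
\end{align}
and also $\Pr[B(\P(2n\Ta))>N^{-n}]\le(4/N)^n$. A bound on $\Ta$ therefore gives a termination time for any accuracy and any confidence.

\subsection{The dual process}

Let $\Lap$ be the Laplacian, $(\Lap h)_j=\sum_{k\sim j}(h_j-h_k)$, and let $\D=\operatorname{diag}(d_j)$. Then $\EE[\K]=\mathbf I-\D^{-1}\Lap/(2N)$. We write
\begin{align*}
\En(h)=\sum_{jk\in E}(h_j-h_k)^2,\qquad \|h\|^2=\sum_jd_jh_j^2,\qquad \Var(h)=\min_a\|h-a\bm1\|^2 .
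\end{align*}
The spectral gap $\gamma$ is the minimum of $\En(h)/\Var(h)$ over nonconstant $h$. For $S\ne\emptyset$, $\lambda(S)$ is the minimum of $\En(h)/\|h\|^2$ over nonzero $h$ that vanish outside $S$. We have $N^{-3}\le\gamma\le2$ and $0=\lambda(V)\le\lambda(S)\le1$.

The dual process is $f(t)=\K(t)f(t-1)$. When the pair $(j,k)$ is drawn, $f_j$ is replaced by $(f_j+f_k)/2$. Hence $\max f$ never increases and $\min f$ never decreases. If $f(0)=e_v$, reversing the order of the matrices shows that $f(t)$ has the law of column $v$ of $\P(t)$. The following contraction appears in several forms in~\cite{banerjee,elboim,berenbrink}.

\begin{proposition}\label{pr:num}
We have $\EE[\osc f(t)]\le Ne^{-\gamma t/(4N)}\osc f(0)$. Moreover,
\begin{align*}
\Ta\ge\frac N\gamma\log\frac N2,\qquad \Ta\ge\Td\ge(N-1)\log N .
\end{align*}
\begin{IEEEproof}
Grouping the two orientations of each edge gives $\EE\|\K h\|^2=\|h\|^2-\En(h)/(2N)$. Thus $\EE[\Var(\K h)]\le(1-\gamma/(2N))\Var(h)$. The first claim follows from $\frac12(\osc h)^2\le\Var(h)\le\frac14N^2(\osc h)^2$.

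For $t=\Ta$, the proof of Proposition~\ref{pr:B} gives $\osc(\EE[\P(t)]h)\le(2/N)\osc h$. Taking an eigenvector for $h$ yields $(1-\gamma/(2N))^t\le2/N$, which is the second claim. Finally, a given node stays silent for $t$ steps with probability $(1-1/N)^t$, and $\P(t)$ then has a zero entry.
\end{IEEEproof}
\end{proposition}

\section{Averaging time generic bound}\label{sec:generic}

From now on the initial weights are equal to $1$, so that $\bm\omega(t)^\top=\bm1^\top\P(t)$. By Proposition~\ref{pr:num}, the dual process started from $e_v$ converges almost surely to a constant vector $\nu_v\bm1$. Its coordinate sum has the law of $\omega_v(t)$, so $\nu_v$ describes the long-run share of the weight held by $v$. We define the depth of $v$ by
\begin{align*}
\ell_v=\min\{\ell\ge\log N:\Pr[\nu_v<e^{-\ell}]\le N^{-8}\},
\end{align*}
and we set $\ell_{\max}=\max_v\ell_v$. Since $\nu_v\le\sum_jf_j(t)$, we have
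\begin{align}\label{eq:floor}
\Pr[\omega_v(t)<e^{-\ell_v}]\le N^{-8}\qquad\text{for all }t.
\end{align}

Our main tool is the following function. For vectors $g\ge\bm1$ and $\psi\ge0$ with $d_j\psi_j^2\le1$ for all $j$, let
\begin{align*}
H_\psi(g)=\prod_jg_j^{-d_j\psi_j^2/2},\qquad u_{jk}=\frac{g_j-g_k}{g_j+g_k}.
\end{align*}
For $g=\bm1+f$, it is the Laplace transform of a family of independent Gamma variables. Such laws are stationary for the reversible exchange models that originate in~\cite{kmp}. They are not stationary here, but an inequality survives.

\begin{proposition}\label{pr:step}
With $g$ and $\psi$ as above, we have
\begin{align*}
\EE[H_\psi(\K g)]\le H_\psi(g)\exp\Big(\frac1{2N}\sum_{jk\in E}\Big[(\psi_j^2-\psi_k^2)u_{jk}-\frac18(\psi_j+\psi_k)^2u_{jk}^2\Big]\Big).
\end{align*}
\begin{IEEEproof}
The pair $(j,k)$ divides $g_j$ by $1+u_{jk}$. Using $y^a-1\le a(y-1)$ with $a=d_j\psi_j^2\in[0,1]$, we get
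\begin{align*}
\frac{\EE[H_\psi(\K g)]}{H_\psi(g)}-1\le\frac1N\sum_j\sum_{k\sim j}\psi_j^2\big(\sqrt{1+u_{jk}}-1\big).
\end{align*}
Fix an edge, and write $u=u_{jk}=-u_{kj}$ and $p_\pm=1+\sqrt{1\pm u}$. Since $\sqrt{1\pm u}-1=\pm u/2-u^2/(2p_\pm^2)$, its two orientations contribute
\begin{align*}
\frac12(\psi_j^2-\psi_k^2)u-\frac{u^2}2\Big(\frac{\psi_j^2}{p_+^2}+\frac{\psi_k^2}{p_-^2}\Big).
\end{align*}
By Cauchy--Schwarz, the last parenthesis is at least $(\psi_j+\psi_k)^2/(p_+^2+p_-^2)$. Finally, $p_+^2+p_-^2=4+2\sqrt{1+u}+2\sqrt{1-u}\le8$.
\end{IEEEproof}
\end{proposition}

The choice $\psi_j^2=1/\Delta$ will be used several times. For $a>0$ and $g(t)=\bm1+af(t)$, let
\begin{align*}
\Psi(t)=\sum_jd_j\log g_j(t),\qquad I(t)=\sum_{jk\in E}u_{jk}(t)^2 .
\end{align*}
Proposition~\ref{pr:step} then says that
\begin{align}\label{eq:super}
\exp\Big(-\frac{\Psi(t)}{2\Delta}+\frac1{4N\Delta}\sum_{s<t}I(s)\Big)\quad\text{is a supermartingale,}
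\end{align}
and so is $e^{-\Psi(t)/(2\Delta)}$.

With an eigenvector for $\psi$, we find that every set contains a node whose weight decays at most at the Dirichlet rate of the set, up to a constant factor.

\begin{proposition}\label{pr:anchor}
Every nonempty $S\subseteq V$ contains a node $v$ such that, for all $t\ge0$ and $y>0$,
\begin{align}\label{eq:anchor}
\Pr\Big[\omega_v(t)\le y\Big(1-\frac{2\lambda(S)}N\Big)^t\Big]\le\sqrt{ey}.
\end{align}
Moreover, every node $v\in V$ satisfies
\begin{align}\label{eq:smallball}
\Pr[N\nu_v<y]\le\sqrt e\,y^{d_v/(2\Delta)},\qquad\text{and hence}\quad \ell_v\le18\frac\Delta{d_v}\log N .
\end{align}
\begin{IEEEproof}
Let $\psi\ge0$ attain $\lambda=\lambda(S)$. Then $\psi_j(\Lap\psi)_j=\lambda d_j\psi_j^2$ for all $j\in V$. We scale $\psi$ so that $\max_jd_j\psi_j^2=1$, and we let $v\in S$ attain this maximum.

For $g\ge\bm1$, put $h_j=(g_j-1)/(g_j+1)\in[0,1)$. Remark that
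\begin{align*}
u_{jk}=(h_j-h_k)+h_jh_ku_{jk}.
\end{align*}
For the first term, the identity $\psi_j^2-\psi_k^2=2\psi_j(\psi_j-\psi_k)-(\psi_j-\psi_k)^2$ gives
\begin{align*}
\sum_{jk\in E}(\psi_j^2-\psi_k^2)(h_j-h_k)=2\lambda\sum_jd_j\psi_j^2h_j-\sum_{jk\in E}(h_j+h_k)(\psi_j-\psi_k)^2 .
\end{align*}
For the second term, $ab\le2a^2+b^2/8$ and $2h_j^2h_k^2\le h_j+h_k$ give
\begin{align*}
(\psi_j^2-\psi_k^2)h_jh_ku_{jk}\le(h_j+h_k)(\psi_j-\psi_k)^2+\tfrac18(\psi_j+\psi_k)^2u_{jk}^2 .
\end{align*}
When we insert both in Proposition~\ref{pr:step}, all the edge terms cancel and we are left with
\begin{align}\label{eq:cancel}
\EE[H_\psi(\K g)]\le H_\psi(g)\exp\Big(\frac\lambda N\sum_jd_j\psi_j^2\,\frac{g_j-1}{g_j+1}\Big).
\end{align}

Now start $f$ from $e_v$ and let $a_t=y^{-1}(1-2\lambda/N)^{-t}$. For $g=\bm1+a_{t+1}f(t)$ and $g'=\bm1+a_tf(t)$, we have
\begin{align*}
\log\frac{g_j}{g'_j}\ge\frac{g_j-g'_j}{g_j}=\frac{2\lambda}N\,\frac{g_j-1}{g_j}\ge\frac{2\lambda}N\,\frac{g_j-1}{g_j+1}.
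\end{align*}
The right side of~\eqref{eq:cancel} is therefore at most $H_\psi(g')$. This shows that $H_\psi(\bm1+a_tf(t))$ is a supermartingale. It starts at $(1+1/y)^{-1/2}\le\sqrt y$, and it is at least $e^{-1/2}$ when $a_t\sum_jf_j(t)\le1$. Markov's inequality gives~\eqref{eq:anchor}.

For~\eqref{eq:smallball}, we apply the same argument to $e^{-\Psi(t)/(2\Delta)}$ with $a=1/y$, which starts below $y^{d_v/(2\Delta)}$, and we let $t\to\infty$.
\end{IEEEproof}
\end{proposition}

We can now characterize the averaging time. With $\Theta$ as in~\eqref{eq:theta}, the choice $S=V$ and the bound~\eqref{eq:smallball} give
\begin{align*}
\log N\le\gamma\Theta\le\ell_{\max}\le18N\log N .
\end{align*}

\begin{theorem}\label{th:main}
For every connected graph,
\begin{align*}
\frac{N\Theta}{36}\le\Ta\le CN\Theta\,\log\frac{e\,\ell_{\max}}{\gamma\Theta}.
\end{align*}
In particular, $\Ta\le CN\Theta\log N$ and $\Ta\le CN\ell_{\max}/\gamma$.
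\begin{IEEEproof}
\emph{Lower bound.} Fix $S$, let $v\in S$ be as in~\eqref{eq:anchor}, start $f$ from $e_v$, and take $t=9\Ta$. By~\eqref{eq:blocks}, and by~\eqref{eq:anchor} with $y=N^{-20}$, the following holds with probability at least $1-N^{-8}$:
\begin{align*}
\nu_v\ge\min f(t)\ge\frac1{2N}\sum_jf_j(t)\ge N^{-22}e^{-4\lambda(S)t/N}.
\end{align*}
Hence $\ell_v\le22\log N+36\lambda(S)\Ta/N$. By Proposition~\ref{pr:num}, this is at most $36(\gamma+\lambda(S))\Ta/N$.

\emph{Upper bound.} We treat the error as a mass carried by the protocol. A part of it becomes harmless once it visits a node of much larger weight, since it then travels together with that weight.

Let $k_r=2^{r+1}\gamma\Theta\ge2\log N$ and $S_r=\{v:\ell_v>k_r\}$ for $r\ge0$. Let $R$ be the first index with $S_R=\emptyset$, so that $R\le\log_2(\ell_{\max}/(\gamma\Theta))$. For $r<R$, the definition of $\Theta$ gives $k_r\le\Theta(\gamma+\lambda(S_r))$, and thus
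\begin{align}\label{eq:lam}
\lambda(S_r)\ge\frac{k_r}{2\Theta}.
\end{align}
Set $t_r=48(r+1)N\Theta$. Then $t_R\le CN\ell_{\max}/\gamma\le CN^5\log N$. By~\eqref{eq:floor}, with probability $1-o(1/N)$,
\begin{align}\label{eq:allfloor}
\omega_v(t)\ge e^{-\ell_v}\qquad\text{for all }v\in V\text{ and }t\le t_R .
\end{align}

Let $z_v(t)$ be the oscillation of column $v$ of $\P(t)$. By subadditivity of the oscillation, $z(t)^\top\le z(t-1)^\top\K(t)$. Let $\Pi_r$ be the projection on the coordinates in $S_r$. Define $y^0=z(t_0)$ and, for $r<R$,
\begin{align*}
(y^{r+1})^\top=(y^r)^\top\Pi_r\K(t_r+1)\Pi_r\cdots\K(t_{r+1})\Pi_r .
\end{align*}
This is the part of $y^r$ that stays in $S_r$ during $[t_r,t_{r+1}]$. Proposition~\ref{pr:num} gives $\EE\|y^0\|_1\le N^2e^{-6k_0}\le N^{-8}e^{-k_0}$. The matrix $\Pi_r\EE[\K]\Pi_r$ is self-adjoint for $\|\cdot\|$ and has norm $1-\lambda(S_r)/(2N)$. Since $\|h\|_\infty\le\|h\|$ and $\|\bm1\|\le N$, the row sums of its $t$-th power are at most $Ne^{-\lambda(S_r)t/(2N)}$. With~\eqref{eq:lam}, we get
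\begin{align*}
\EE\big[\|y^{r+1}\|_1\,\big|\,y^r\big]\le Ne^{-12k_r}\|y^r\|_1 .
\end{align*}
As $k_{r+1}=2k_r$, Markov's inequality shows that with probability at least $1-(R+1)N^{-4}$,
\begin{align}\label{eq:masses}
\|y^r\|_1\le N^{-4}e^{-k_r}\qquad\text{for all }r\le R .
\end{align}

Assume~\eqref{eq:allfloor} and~\eqref{eq:masses}. Suppose that $\Pi_r$ removes an amount $a$ at a node $v\notin S_r$ at time $t$. Then $ae_v\le ae^{k_r}\bm\omega(t)$. Multiplication by the later matrices preserves this inequality, so this amount contributes at most $ae^{k_r}\bm\omega(t_R)$ at time $t_R$. The amounts removed by $\Pi_r$ add up to at most $\|y^r\|_1$, and $\Pi_R=0$ removes all of $y^R$ at time $t_R$. Therefore
\begin{align*}
z_v(t_R)\le(R+1)N^{-4}\omega_v(t_R)\le(R+1)N^{-3}\max_j\P_{jv}(t_R)
\end{align*}
for every $v$. This implies $B(\P(t_R))\le1/N$, and so $\Ta\le t_R$. The last claim of the theorem uses $x\log(e/x)\le1$ for $0<x\le1$.
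\end{IEEEproof}
\end{theorem}

The depths do not involve the data, and each of them is a statistic of the weight of a single node. They are nevertheless defined through the protocol. In the next section we give a bound that can be read from the graph.

\section{Case of irregular graphs}\label{sec:degree}

Theorem~\ref{th:main} and~\eqref{eq:smallball} give $\Ta\le CN\Delta\gamma^{-1}\log N$. We now replace the product $\Delta\gamma^{-1}$ by a sum. To this end we prove a Harnack inequality, which compares the limit of the dual process with its maximum at an earlier time, however small both may be. As in Moser's method~\cite{moser}, we work with the energy of a logarithm.

Let $(\Gr h)_x$ be the expected sum of $h$ along a simple random walk started at $x$, over the steps strictly before it reaches $o$. We use the following standard facts~\cite[Ch.~2]{lyons}. We have $(\Gr h)_x=\sum_j\Gamma^x_jd_jh_j$, where $\Lap\Gamma^x=e_x-e_o$ and $\Gamma^x_o=0$. The entries of $\Gamma^x$ are nonnegative and at most the effective resistance between $x$ and $o$, hence at most $N$.

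\begin{proposition}\label{pr:green}
Let $\Lambda=5\gamma^{-1}\log N$. If $0\le h\le\bm1$ and $\sum_jd_jh_j\le2\Delta$, then $\Gr h\le\Lambda\bm1$. Moreover, for every vector $\phi$ and every node $x$,
\begin{align}\label{eq:hardy}
(\phi_x-\phi_o)^2\le7\log N\sum_{jk\in E}(\Gamma^x_j+\Gamma^x_k)(\phi_j-\phi_k)^2 .
\end{align}
\begin{IEEEproof}
Choose $a\in[0,2]$ such that $h'=h-ae_o$ satisfies $\sum_jd_jh'_j=0$, and let $z=\int_0^\infty e^{-s\D^{-1}\Lap}h'\,ds$. The entries of the integrand are at most $2\min(1,Ne^{-\gamma s})$ in absolute value, so $\|z\|_\infty\le2(1+\log N)/\gamma$. Both $\Gr h$ and $z-z_o\bm1$ vanish at $o$, and $\D^{-1}\Lap$ maps both to $h$ outside $o$. They are therefore equal, which proves the first claim.

For the second, write $\Gamma=\Gamma^x$. For every $\phi$ we have
\begin{align}\label{eq:flow}
\phi_x-\phi_o=\sum_{jk\in E}(\Gamma_j-\Gamma_k)(\phi_j-\phi_k).
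\end{align}
Applied to the vector $\log(\Gamma_j+N^{-2})$, this gives
\begin{align*}
\sum_{jk\in E}\frac{(\Gamma_j-\Gamma_k)^2}{\Gamma_j+\Gamma_k+N^{-2}}\le\log(1+N^3).
\end{align*}
Treating separately the edges with $\Gamma_j+\Gamma_k<N^{-2}$, and setting $0/0=0$, we deduce
\begin{align*}
\sum_{jk\in E}\frac{(\Gamma_j-\Gamma_k)^2}{\Gamma_j+\Gamma_k}\le2\log(1+N^3)+1\le7\log N .
\end{align*}
We conclude by Cauchy--Schwarz in~\eqref{eq:flow}.
\end{IEEEproof}
\end{proposition}

Fix a level $\eta\in(0,1]$, and set
\begin{align*}
\beta=13000\log N,\qquad m=\lceil6\log_2N\rceil,\qquad \eta_r=\eta e^{-r\beta}.
\end{align*}
Let $\Psi$ and $I$ be as in~\eqref{eq:super} with $g=\bm1+f/\eta_{m+1}$, and define
\begin{align*}
\sigma=\inf\{t:\max f(t)<\eta\ \text{ or }\ \Psi(t)>\Delta\beta\}.
\end{align*}
We want to show that $\sigma$ comes early. Call a time $t$ \emph{smooth} if $I(t)\le1/9$. The supermartingale~\eqref{eq:super} limits the number of times that are not smooth. For the smooth ones we use a second potential, which measures how long a random walk can stay in the region where $f$ is large. For $1\le r\le m+1$, let
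\begin{align*}
\phi^r_j=\min\big(\beta,\log(1+f_j/\eta_r)\big),\qquad Y_r=\max_x(\Gr\phi^r)_x,\qquad\text{and}\quad Z=\frac1{m\beta}\sum_{r=1}^mY_r .
\end{align*}

\begin{proposition}\label{pr:drift}
On the event $t<\sigma$, both $Z(t)$ and $Z(t+1)$ lie in $[0,\Lambda]$, and
\begin{align*}
\EE[Z(t+1)-Z(t)\mid f(t)]\ge
\begin{cases}
3/(2N)&\text{if $t$ is smooth,}\\
-1/(2N)&\text{otherwise.}
\end{cases}
\end{align*}
\begin{IEEEproof}
At time $t$ we have $\sum_jd_j\phi^r_j\le\Psi\le\Delta\beta$, and one step adds at most $\Delta\beta$ to this sum. The range of $Z$ thus follows from Proposition~\ref{pr:green}. Remark also that $\Delta\log g_o\le\Delta\beta$, so $f_o\le\eta_m$ and $\phi^r_o\le\log2$ for $r\le m$.

Fix $r\le m$, write $\phi=\phi^r$, and let $x$ attain $Y_r$ at time $t$. Since $e^{\phi_j}$ is a concave function of $f_j$, the pair $(j,k)$ replaces $\phi_j$ by a value at least
\begin{align*}
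\log\frac{e^{\phi_j}+e^{\phi_k}}2=\frac{\phi_j+\phi_k}2+\log\cosh\frac{\phi_j-\phi_k}2 .
\end{align*}
Let $q_j=d_j^{-1}\sum_{k\sim j}\log\cosh((\phi_j-\phi_k)/2)\ge0$. The increment of $Y_r$ is at least that of $(\Gr\phi)_x$. By~\eqref{eq:flow}, its expectation is at least
\begin{align}\label{eq:Ydrift}
\frac1N\Big((\Gr q)_x-\frac{\phi_x-\phi_o}2\Big)\ge\frac1N\Big((\Gr q)_x-\frac\beta2\Big).
\end{align}
This proves the bound $-1/(2N)$. It remains to show that at a smooth time, $(\Gr q)_x\ge4\beta$ for at least half of the indices $r$.

Some node has $f_j\ge\eta$, and hence $\phi^1_j=\beta$. This node is not $o$, so $\beta\le Y_1\le\dots\le Y_{m+1}\le\beta N^3$. It follows that $Y_{r+1}>2Y_r$ for at most $3\log_2N\le m/2$ indices. Consider an index with $Y_{r+1}\le2Y_r$, and let $U=\{j:\phi^r_j>\beta/4\}$.

Outside $U$ we have $4\phi^r_j\le\phi^{r+1}_j$. Indeed, let $y=f_j/\eta_r$. If $y\ge1$ then $\phi^{r+1}_j=\beta$, and if $y\le1$ then $(1+y)^4\le\min(e^\beta,1+e^\beta y)$. Let $p$ be the probability that the walk from $x$ visits $U$ before $o$. Splitting the walk at this visit gives
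\begin{align*}
Y_r=(\Gr\phi^r)_x\le\tfrac14Y_{r+1}+pY_r\le\big(\tfrac12+p\big)Y_r ,
\end{align*}
so $p\ge1/2$.

At a smooth time every edge has $|u_{jk}|\le1/3$, so that $|\phi_j-\phi_k|\le|\log(g_j/g_k)|\le\log2$. Since $\log\cosh(a/2)\ge a^2/9$ for $|a|\le1$, inequality~\eqref{eq:hardy} gives, for every $j\in U$,
\begin{align*}
(\Gr q)_j\ge\frac{(\phi_j-\phi_o)^2}{63\log N}\ge\frac{(\beta/5)^2}{63\log N}\ge8\beta .
\end{align*}
Splitting the walk once more, we obtain $(\Gr q)_x\ge8\beta p\ge4\beta$.
\end{IEEEproof}
\end{proposition}

The loss in~\eqref{eq:Ydrift} does not depend on the number of edges across which $f$ is steep. This is what allows us to combine the two potentials.

\begin{proposition}\label{pr:harnack}
There are $t_1\le CN(\Delta\log N+\gamma^{-1}\log^2N)$ and $\kappa\le C\log^2N$ such that, for the dual process started from any $e_v$,
\begin{align*}
\Pr[\nu_v<e^{-\kappa}\max f(t_1)]\le N^{-3}.
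\end{align*}
\begin{IEEEproof}
We first fix $\eta$ and bound $\Pr[\sigma>t]$. We may assume that $\sigma>0$.

If $\sigma>t$ and at least half of the times $s<t$ are not smooth, the supermartingale~\eqref{eq:super} is at least $\exp(-\beta/2+t/(72N\Delta))$ at time $t$. Its initial value is at most $1$.

For the other case, let $W=2\Lambda-Z$, which stays in $[\Lambda,2\Lambda]$ up to time $\sigma$. By Proposition~\ref{pr:drift}, for $s<\sigma$,
\begin{align*}
\EE[W(s+1)\mid f(s)]\le W(s)\,e^{-\xi_s/(N\Lambda)},
\end{align*}
where $\xi_s=3/4$ if $s$ is smooth and $\xi_s=-1/2$ otherwise. So $W(t)\exp(\sum_{s<t}\xi_s/(N\Lambda))$, stopped at $\sigma$, is a supermartingale. If at least half of the times are smooth, then $\sum_{s<t}\xi_s\ge t/8$.

Markov's inequality in both cases gives
\begin{align*}
\Pr[\sigma>t]\le e^{\beta/2-t/(72N\Delta)}+2e^{-t/(8N\Lambda)} .
\end{align*}
This is at most $N^{-9}$ for a time $t_1$ of the stated size, which does not depend on $\eta$.

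If $\sigma\le t_1$ and $\max f(t_1)\ge\eta$, then $\Psi(\sigma)>\Delta\beta$. Given the past at such a time $\sigma$, the limit of the supermartingale $e^{-\Psi/(2\Delta)}$ has expectation at most $e^{-\beta/2}$. This limit is at least $\exp(-N\nu_v/(2\eta_{m+1}))$. The conditional probability that $\nu_v<\eta_{m+1}/N$ is thus at most $e^{(1-\beta)/2}\le N^{-9}$. Altogether,
\begin{align*}
\Pr\big[\max f(t_1)\ge\eta,\ \nu_v<\eta e^{-(m+1)\beta}/N\big]\le2N^{-9}.
\end{align*}
Finally, $2^{-t_1}\le\max f(t_1)\le1$ and $t_1\le N^5$. A union bound over $\eta=2^{-i}$, $0\le i\le t_1$, gives the result with $\kappa=(m+1)\beta+\log(2N)$.
\end{IEEEproof}
\end{proposition}

\begin{theorem}\label{th:degree}
For every connected graph,
\begin{align*}
\Ta\le CN\Big(\Delta\log N+\frac{\log^2N}\gamma\Big).
\end{align*}
\begin{IEEEproof}
Let $t=t_1+4N\gamma^{-1}(\kappa+6\log N)$, and start $f$ from $e_v$. We apply Proposition~\ref{pr:num} from time $t_1$, then Markov's inequality and Proposition~\ref{pr:harnack}. With probability at least $1-2N^{-3}$,
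\begin{align*}
\osc f(t)\le N^{-2}e^{-\kappa}\max f(t_1)\le N^{-2}\nu_v\le N^{-2}\max f(t).
\end{align*}
A union bound over the columns of $\P(t)$ gives $\Ta\le t$.
\end{IEEEproof}
\end{theorem}

\section{Case of bottlenecked graphs}\label{sec:product}

We return to the diffusion time, which~\cite{picard} proposes as a minimal message budget, and ask how far it can be from a sufficient one. The next bound refines the known argument that a positive block of matrices bounds the weights from below~\cite{benezit,rezaienia}.

\begin{proposition}\label{pr:product}
For every connected graph, $\ell_{\max}\le C\Td/N$. Consequently,
\begin{align*}
\Td\le\Ta\le C\,\Td/\gamma .
\end{align*}
\begin{IEEEproof}
Let $t=9\Td$. The entry $\P_{ov}(t)$ is the sum of the masses $\prod_s\K_{j_{s-1}j_s}(s)$ of the trajectories $o=j_0,\dots,j_t=v$. If we invert the nonzero entries of $\K$, the row of the sender sums to $4$ and the other rows sum to $1$. The sum of the inverse masses of all trajectories of positive mass from $o$ thus has expectation $(1+3/N)^t$. With probability at least $1-N^{-9}$, each of them therefore has mass at least $N^{-9}e^{-3t/N}$. By~\eqref{eq:blocks}, one of them ends at $v$ with probability at least $1-N^{-9}$.

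For the dual process started from $e_v$, this means that $f_o(t)\ge N^{-9}e^{-3t/N}$ with probability at least $1-2N^{-9}$. Since $f(t)\ge f_o(t)e_o$, we have $\nu_v\ge f_o(t)\nu_o'$, where $\nu'_o$ has the law of $\nu_o$. By~\eqref{eq:smallball}, $\Pr[\nu_o<N^{-20}]\le N^{-9}$. Hence $\ell_v\le27\Td/N+29\log N$. We conclude with Proposition~\ref{pr:num} and Theorem~\ref{th:main}.
\end{IEEEproof}
\end{proposition}

In view of Theorem~\ref{th:degree}, one could expect this product to be replaceable by a sum too. Theorem~\ref{th:main} shows how to rule this out. We need a set that lies behind a bottleneck, and that messages reach quickly but with very little weight.

Let $n,\tau\ge2$ be powers of two and let $M\le n$ be an integer. The graph $\GG(n,\tau,M)$ has four parts:
\begin{itemize}
\item a clique with $n$ nodes;
\item a \emph{funnel}, which is a complete binary tree whose $n$ leaves are joined to distinct nodes of the clique;
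\item a \emph{reservoir}, which is a complete binary tree with $\tau$ leaves;
\item a path $p_1,\dots,p_M$, whose nodes are joined to distinct nodes of the clique, with $p_1$ joined to the root of the funnel and $p_M$ to the root of the reservoir.
\end{itemize}
The nodes of the clique have degree $n$ or $n+1$. All other degrees are at most $3$.

\begin{theorem}\label{th:tight}
There is an absolute constant $C_0$ such that, if $M\ge C_0\log n$ and $\tau M^2\le n$, the graph $\GG(n,\tau,M)$ satisfies
\begin{align*}
N\asymp n,\qquad\gamma\asymp1/\tau,\qquad\Td\asymp NM,\qquad\Ta\asymp NM\tau ,
\end{align*}
where $\asymp$ denotes equality up to absolute constant factors. Moreover, for unit weights and the input $x=Ne_o$, whose average is $1$, there is a node whose estimate after $NM\tau/100$ messages is below $1/2$ with probability at least $0.9$.
\begin{IEEEproof}
\emph{Spectral gap.} Let $S$ be the reservoir. Its indicator has $\En=1$, which gives $\lambda(S)\le1/\tau$ and $\gamma\le C/\tau$.

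Conversely, let $h$ have zero sum on the clique. Then $\sum d_jh_j^2\le2\En(h)$ over the clique. Comparing the nodes of the path and the leaves of the funnel with their neighbors in the clique, we find $\sum h_j^2\le C\En(h)$ over these nodes. An inner node $j$ of the funnel and each of its two children $k$ satisfy $h_j^2\le\frac32h_k^2+3(h_j-h_k)^2$. Averaging over the children and summing over $j$ gives
\begin{align*}
\sum_{\text{inner}}h_j^2\le3\sum_{\text{leaves}}h_j^2+6\En(h)\le C\En(h).
\end{align*}
For $j\in S$, let $\delta_0,\delta_1,\dots$ be the increments of $h$ along the branch from $p_M$ to $j$. Cauchy--Schwarz gives $(h_j-h_{p_M})^2\le C\sum_i2^{i/2}\delta_i^2$. An edge in position $i$ lies on at most $2^{1-i}\tau$ of these branches, so $\sum_{j\in S}h_j^2\le C\tau\En(h)$. Altogether $\|h\|^2\le C\tau\En(h)$, and $\gamma\ge c/\tau$.

\emph{Diffusion.} Fix a source and a target. Information can reach the clique in $O(\log n)$ hops, fill the clique, reach some leaf of the funnel, and reach any target outside the clique in $O(M)$ further hops outside the clique. The total time is dominated by a sum $X$ of independent geometric variables. Filling the clique accounts for those with parameters $\min(k,n-k)/(3N)$, $1\le k<n$, because $k$ informed nodes inform a new one with probability at least $k(n-k)/(N(n+1))$ per step. There are $O(M)$ others, with parameter $1/(3N)$. A geometric variable with parameter $p$ has exponential moment at most $(1-a/p)^{-1}$ at $a<p$. Thus $\EE[e^{X/(6N)}]\le e^{CM}$, and a union bound over sources and targets gives $\Td\le CNM$.

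\emph{Averaging.} Let $t=NM\tau/100\le N^2$, and let $v\in S$ be as in~\eqref{eq:anchor}. With probability at least $1-\sqrt{e/N}$,
\begin{align*}
\omega_v(t)\ge N^{-1}e^{-4t/(N\tau)}=N^{-1}e^{-M/25}.
\end{align*}
The probability that a message goes from the clique to the path by time $t$ is at most $tM/(Nn)\le1/100$. Suppose that none does. Since $o$ is in the clique, every trajectory of positive mass from $o$ to $v$ must then go from $p_1$ to $p_M$ without leaving the path.

The expected total mass of the trajectories from $o$ that contain such a crossing is the probability that the Markov chain $\EE[\K]$ performs one by time $t$. A crossing takes at least $M-1$ moves, and each move from the path enters the clique with probability $1/3$. This probability is thus at most $t(2/3)^{M-1}$, and the total mass is at most $Nt(2/3)^{M-1}$ with probability at least $1-1/N$. Hence, with probability at least $0.9$, the estimate at $v$ is
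\begin{align*}
\frac{N\P_{ov}(t)}{\omega_v(t)}\le N^5(2/3)^{M-1}e^{M/25}<\frac12
\end{align*}
if $C_0$ is large enough. By Proposition~\ref{pr:B}, $B(\P(\cdot))$ is nonincreasing and $\Ta>t$. Proposition~\ref{pr:product} now gives the two remaining bounds, $\Ta\le CNM\tau$ and $\Td\ge c\gamma\Ta\ge cNM$.
\end{IEEEproof}
\end{theorem}

For $\tau=M=n^{1/3}$, we obtain $\Ta\asymp N^{5/3}$, whereas $\Td+N\gamma^{-1}\log N\asymp N^{4/3}\log N$. For a long period in between, every node has heard from every other node and the rows of $\P(t)$ are almost identical. Yet some node of the reservoir still has an error of order one.

\section{Examples}\label{sec:examples}

In this section we list families of graphs on which our upper and lower bounds meet.

\begin{corollary}
\begin{enumerate}
\item If $\gamma$ is bounded away from $0$, then $\Ta$ is of order $\Td$, whatever the degrees.
\item If the ratio of the largest to the smallest degree is bounded, then $\Ta$ is of order $N\gamma^{-1}\log N$.
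\item If $\GG$ is a tree, or if $\Delta\le1/\gamma$, then
\begin{align*}
cN(\Delta+\gamma^{-1})\log N\le\Ta\le CN(\Delta+\gamma^{-1})\log^2N .
\end{align*}
\end{enumerate}
\begin{IEEEproof}
The first claim is Proposition~\ref{pr:product}. The second follows from~\eqref{eq:smallball}, Theorem~\ref{th:main} and Proposition~\ref{pr:num}. In a tree, diffusion requires a message from $o$ to a given neighbor. This has probability $1/(N\Delta)$ per step, so $\Td\ge(N\Delta-1)\log N$. The third claim then follows from Proposition~\ref{pr:num} and Theorem~\ref{th:degree}.
\end{IEEEproof}
\end{corollary}

Finally, we determine the budget needed when nothing is known about the graph except its size.

\begin{corollary}
The maximum of $\Ta$ over connected graphs with $N$ nodes is of order $N^4\log N$.
\begin{IEEEproof}
Two cliques of $N/3$ nodes joined by a path of $N/3$ nodes have $\gamma\le C/N^3$, as shown by a test vector that is constant on each clique and linear on the path. Proposition~\ref{pr:num} gives the lower bound.

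For the upper bound, define $\sigma$ as in Section~\ref{sec:degree}, but with $m=1$. Before $\sigma$, some node has $\log g_j\ge2\beta$, while $\log g_o\le\beta$. These nodes are joined by a path with fewer than $N$ edges. Since $|u_{jk}|\ge\frac13\min(1,|\log(g_j/g_k)|)$, Cauchy--Schwarz along this path gives $I\ge1/N$. By~\eqref{eq:super} alone,
\begin{align*}
\Pr[\sigma>t]\le e^{\beta/2-t/(4N^2\Delta)} .
\end{align*}
The rest of the proof of Proposition~\ref{pr:harnack} applies with $t_1\le CN^2\Delta\log N$ and $\kappa\le C\log N$. The proof of Theorem~\ref{th:degree} then gives $\Ta\le C(N^2\Delta+N/\gamma)\log N\le CN^4\log N$.
\end{IEEEproof}
\end{corollary}

\section{Conclusion}

We determined, up to a logarithmic factor, the number of messages after which asynchronous sum-weight gossip is accurate at every node of a given graph. This number is governed by the sets that have small weights and that the random walk leaves slowly. The diffusion time has the right order on expanders. In general it can fall short by the whole factor $1/\gamma$, while the maximum degree only enters additively.

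Three questions remain open. We do not know whether the logarithmic gap in Theorem~\ref{th:main}, or the second logarithm in Theorem~\ref{th:degree}, can be removed. We have not determined the worst case when $\gamma$, $\Td$ and $\Delta$ are all prescribed. Lastly, Proposition~\ref{pr:step} pairs the two orientations of each edge, so directed graphs call for a different argument.

\end{document}
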